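# A Sharp Smoothness Threshold for the Consistency of MDL in Nonlinear Regression with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schmidt and Makalic studied the consistency of minimum description length (MDL) criteria for nested Gaussian linear models as the noise variance $\tau^*\to0$. This paper extends their theorem to design matrices that depend on unknown nonlinear parameters. The models need not be nested or identifiable, and the noise may have any density. If a competing model has $m$ nonlinear parameters, and $\Delta$ more parameters in total than the true model, Hölder smoothness $r>1$ guarantees its rejection if and only if $r\ge m/\Delta$. Below this threshold MDL can overfit with probability tending to one, but only for a lower-dimensional set of signals. For algebraic and analytic models in Gaussian noise, the overfitting probability is $O((\tau^*)^{\Delta/2})$ at every signal, singular or not. This rate is exact for sinusoids of unknown frequency.**

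***Index Terms*—Model Selection, Consistency, Minimum Description Length, Nonlinear Regression, Singular Models**

## I. Introduction

A model selection criterion is consistent at high signal-to-noise ratio (SNR) if, for a fixed sample size $n$, its probability of error vanishes with the noise level. We consider data

$$\mathbf y=\boldsymbol\mu+\sigma\mathbf z,\qquad \sigma=\sqrt{\tau^*},$$

where $\boldsymbol\mu\in\mathbb R^n\setminus\{\mathbf 0\}$ and $\tau^*$ are unknown, and $\mathbf z$ has a fixed density on $\mathbb R^n$. No independence or moment conditions are imposed. The candidate models are

$$M_k=\text{closure of }\{\mathbf X_k(\boldsymbol\omega)\boldsymbol\beta:\ \boldsymbol\omega\in\Omega_k\subset\mathbb R^{m_k},\ \boldsymbol\beta\in\mathbb R^{p_k}\},\qquad k=1,\ldots,q. \tag{1}$$

The parameters $\boldsymbol\omega$ may be frequencies, decay rates, or the hidden weights of a neural network. Linear regression is the case $m_k=0$.

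Assume $M_k\ne\{\mathbf 0\}$, and assign to model $k$ a parameter count $1\le d_k<n$, ordinarily $p_k+m_k$. With $e_k=\operatorname{dist}(\mathbf y,M_k)$, the variance estimate and fitted sum-of-squares are

$$\hat\tau_k=e_k^2/n,\qquad \hat R_k=\mathbf y'\mathbf y-n\hat\tau_k=\max\{(\mathbf u'\mathbf y)^2:\mathbf u\in M_k,\ \|\mathbf u\|=1\}. \tag{2}$$

The estimate $\hat k$ is any minimiser of

$$I(k)=\left(\frac{n-d_k}{2}\right)\log\hat\tau_k+\frac{d_k}{2}\log\hat R_k+c_k, \tag{3}$$

where the $c_k$ are arbitrary constants and $\log0=-\infty$. For linear models, Rissanen's normalized maximum likelihood criterion [1] has this form. We apply the same formula to all models (1).

Ding and Kay [2] showed that the Bayesian information criterion (BIC) is inconsistent as $\tau^*\to0$. They also proved that the exponentially embedded family criterion is consistent, allowing nonlinear signals under regularity conditions. Schmidt and Makalic [3, Theorem 1] treated (3) for nested linear models in Gaussian noise. Later work gave high-SNR forms of BIC [4], necessary and sufficient conditions on penalties in linear models [5], and extensions to sparse linear regression [6], [7]. Kharin [8] studied the SNR consistency of other, tuned, criteria for sinusoids of unknown frequency. Order selection without identifiability has been analysed as $n\to\infty$ [9], [10].

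The proof in [3] uses the chi-squared law of the residuals. No such law is available for (1), and an overfitted model is typically singular at $\boldsymbol\mu$. Since $\log\hat\tau_k$ is unbounded below, a model that passes near $\boldsymbol\mu$ often enough can overcome its penalty. To our knowledge, it has not been determined when this happens.

This paper has three aims: (i) to prove consistency of (3) for nonlinear models, with error bounds; (ii) to show that the smoothness condition and the error exponents cannot be improved; and (iii) to carry the result over to g-MDL. We also identify a nondegeneracy condition that is missing from [3, Theorem 1], and give it in necessary and sufficient form.

## II. Consistency of MDL for nonlinear models

We distinguish two classes of models.

A model is *tame* if $M_k$ is definable in an o-minimal structure on the real field [11] and has dimension at most $d_k$. Semialgebraic sets are definable. So is (1), with dimension at most $p_k+m_k$, whenever $\Omega_k$ is semialgebraic and $\mathbf X_k$ is a finite composition of arithmetic operations, $\max$, $\exp$, $\log$, and analytic functions restricted to compact boxes [12]. This covers sums of sinusoids or exponentials, low-rank matrices and tensors, and ReLU or logistic networks with a linear output layer. The parameter set may be unbounded, and $\mathbf X_k(\boldsymbol\omega)$ may lose rank.

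A model is *$r$-smooth*, for a real $r>1$, if:

- $\Omega_k=[0,1]^{m_k}$ with $m_k\ge1$, and $d_k=p_k+m_k$;
- $\mathbf X_k(\boldsymbol\omega)$ has full column rank for every $\boldsymbol\omega$;
- $\mathbf X_k$ has $\ell=\lceil r\rceil-1$ derivatives, and those of order $\ell$ are Hölder continuous with exponent $r-\ell$.

Neither class requires an injective parametrisation or a nonsingular Fisher information matrix.

Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the models, the $c_k$ and $\boldsymbol\mu$, but not on $\sigma$ or the other scale variables. Let $B(\mathbf x,\rho)$ be a closed ball, and let $N(A,\epsilon)$ be the least number of balls of radius $\epsilon$ that cover $A$. If $\Phi$ is $L$-Lipschitz, then $N(\Phi(A),\epsilon)\le CN(A,\epsilon/L)$. Changing $\epsilon$ by a constant factor changes $N$ by at most a constant factor.

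Following Hotelling [13], we shall bound an error probability by the volume of a tube around a model. The first ingredient is a known covering bound [14, Ch. 5], whose short proof we include.

*Lemma 1:* Let $\{A_t\}$ be a definable family of subsets of a fixed Euclidean ball, each of dimension at most $d$. Then $N(A_t,\epsilon)\le C\epsilon^{-d}$ for all $t$ and $0<\epsilon\le1$.

*Proof:* The number of connected components is uniformly bounded in a definable family [11], which settles $d=0$. For $d\ge1$, all but finitely many hyperplanes $\{x_i=s\}$ meet $A_t$ in dimension at most $d-1$, and these sections form a definable family. Use $O(1/\epsilon)$ such hyperplanes to cut the ball into boxes with sides between $\epsilon/2$ and $\epsilon$. A box meeting $A_t$ either contains a component in its interior or meets one of the sections. By induction there are at most $C+C\epsilon^{-1}\epsilon^{-(d-1)}$ such boxes. □

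Fix a model $M$ containing $\boldsymbol\mu$, and drop the subscript $k$. We measure its local size by

$$W(\rho)=\sup_{0<\epsilon\le1}\epsilon^{d}\,N\big(M\cap B(\boldsymbol\mu,\rho),\,\epsilon\rho\big).$$

For an $r$-smooth model, let $\mathbf U=\mathbf X(\mathbf X'\mathbf X)^{-1/2}$, and define

$$\mathbf g(\boldsymbol\omega)=\mathbf U(\boldsymbol\omega)\mathbf U(\boldsymbol\omega)'\boldsymbol\mu-\boldsymbol\mu,\qquad Z_s=\{\boldsymbol\omega\in\Omega:\|\mathbf g(\boldsymbol\omega)\|\le s\},\qquad V(s)=\operatorname{vol}Z_s.$$

Both $\mathbf U$ and $\mathbf g$ have the same Hölder smoothness as $\mathbf X$, and in particular are Lipschitz.

The next lemma uses Yomdin's method of replacing a smooth map by Taylor polynomials on small cubes [15]. Its last assertion handles the endpoint $r=m/\Delta$, and is analogous to Bates's endpoint form of Sard's theorem [16].

*Lemma 2:* If $M$ is tame, then $W$ is bounded. If $M$ is $r$-smooth, then

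$$W(\rho)\le C\rho^{-m/r}\,V(C\rho^{1/r}),\qquad 0<\rho\le1, \tag{4}$$

and $W(\rho)=o(\rho^{-m/r})$ as $\rho\to0$.

*Proof:* In the tame case, apply Lemma 1 to the family $\rho^{-1}(M-\boldsymbol\mu)\cap B(\mathbf 0,1)$.

In the smooth case, $M$ is the union of the column spaces of the $\mathbf U(\boldsymbol\omega)$, which is closed by compactness. Each point of $M\cap B(\boldsymbol\mu,\rho)$ can be written as $\boldsymbol\mu+\mathbf g(\boldsymbol\omega)+\rho\mathbf U(\boldsymbol\omega)\mathbf b$. The last two terms are orthogonal, so $\boldsymbol\omega\in Z_\rho$ and $\|\mathbf b\|\le1$. For $S\subset\Omega$, put

$$\Gamma(S)=\{(\boldsymbol\omega,\mathbf g(\boldsymbol\omega)/\rho):\boldsymbol\omega\in S\}.$$

The map $(\boldsymbol\omega,\mathbf v,\mathbf b)\mapsto\mathbf v+\mathbf U(\boldsymbol\omega)\mathbf b$ is Lipschitz for $\|\mathbf b\|\le1$, and the unit ball of $\mathbb R^p$ has covering number at most $C\epsilon^{-p}$. Hence

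$$W(\rho)\le C\sup_{0<\epsilon\le1}\epsilon^mN(\Gamma(Z_\rho),\epsilon). \tag{5}$$

*A bound on one cube.* Let $0<s\le\rho\le1$, and let $Q=\boldsymbol\omega_0+h[0,1]^m\subset\Omega$ with $h\le s^{1/r}$. Taylor's theorem gives

$$\mathbf g(\boldsymbol\omega_0+h\mathbf t)=\boldsymbol\pi(\mathbf t)+\boldsymbol\psi(\mathbf t),\qquad \|\boldsymbol\psi\|,\ \|\nabla\boldsymbol\psi\|\le C_0h^r\quad\text{on }[0,1]^m,$$

where $\boldsymbol\pi$ is a polynomial of degree at most $\ell$, and $C_0\ge1$ is a constant. The set

$$A=\{(\mathbf t,\boldsymbol\pi(\mathbf t)/s):\mathbf t\in[0,1]^m,\ \|\boldsymbol\pi(\mathbf t)/s\|\le1+C_0\}$$

has dimension at most $m$. It belongs to one uniformly bounded semialgebraic family, indexed by the coefficients of $\boldsymbol\pi/s$. Its image under

$$(\mathbf t,\mathbf v)\mapsto\big(\boldsymbol\omega_0+h\mathbf t,\ (s\mathbf v+\boldsymbol\psi(\mathbf t))/\rho\big)$$

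contains $\Gamma(Q\cap Z_s)$, and this map has Lipschitz constant at most $C\max\{h,s/\rho\}$. By Lemma 1,

$$N(\Gamma(Q\cap Z_s),\epsilon)\le C\left[1+\left(\frac{\max\{h,s/\rho\}}{\epsilon}\right)^m\right]. \tag{6}$$

*Proof of (4).* For $0<s\le1$, an *$s$-partition* is a partition of $\Omega$ into equal cubes with side between $s^{1/r}/2$ and $s^{1/r}$. In a $\rho$-partition, every cube meeting $Z_\rho$ lies in $Z_{C\rho^{1/r}}$, because $\mathbf g$ is Lipschitz. There are thus at most $C\rho^{-m/r}V(C\rho^{1/r})$ such cubes. By (6) with $s=\rho$, each needs at most $C\epsilon^{-m}$ balls. Now (5) gives (4).

*The endpoint estimate.* Fix $0<\delta<1$. We cover $\Gamma(Z_{\delta\rho})$ and $\Gamma(Z_\rho\setminus Z_{\delta\rho})$ separately, with constants independent of $\delta$.

Take $\rho$ so small that $(\delta\rho)^{1/r}\le\delta$. If $\epsilon\le\delta$, apply (6) with $s=\delta\rho$ to every cube of a $\delta\rho$-partition. If $\epsilon>\delta$, note that $\Gamma(Z_{\delta\rho})$ lies within distance $\epsilon$ of $\Omega\times\{\mathbf 0\}$. The two cases give

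$$\epsilon^mN(\Gamma(Z_{\delta\rho}),\epsilon)\le C+C\delta^{m-m/r}\rho^{-m/r}. \tag{7}$$

Next take a $\delta\rho/(4C_0)$-partition, so that $\|\boldsymbol\psi\|\le\delta\rho/4$ on each cube. If a cube meets $Z_\rho\setminus Z_{\delta\rho}$, its polynomial satisfies $\max\|\boldsymbol\pi\|>3\delta\rho/4$. All norms on polynomials of degree at most $\ell$ are equivalent, so $\|\nabla\boldsymbol\pi\|\le C\max\|\boldsymbol\pi\|$ on $[0,1]^m$. Therefore $\|\boldsymbol\pi\|\ge\frac12\max\|\boldsymbol\pi\|>\|\boldsymbol\psi\|$ on at least a fixed fraction of the cube, and there $\mathbf g\ne\mathbf 0$.

That fraction of the cube lies in $Z_{C\rho^{1/r}}\setminus Z_0$. Counting these cubes by volume, and applying (6) with $s=\rho$, gives

$$\epsilon^mN(\Gamma(Z_\rho\setminus Z_{\delta\rho}),\epsilon)\le C(\delta\rho)^{-m/r}\big[V(C\rho^{1/r})-V(0)\big]. \tag{8}$$

The bracket tends to zero with $\rho$. By (5), (7) and (8),

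$$\limsup_{\rho\to0}\rho^{m/r}W(\rho)\le C\delta^{m-m/r}.$$

Since $r>1$, letting $\delta\to0$ completes the proof. □

We call $k^*$ the *true model* if $\boldsymbol\mu\in M_{k^*}$ and every other model containing $\boldsymbol\mu$ has $d_k>d^*:=d_{k^*}$. Let $\mathcal O$ be the set of these other, overfitted, models. For $k\in\mathcal O$, put $\Delta_k=d_k-d^*$ and

$$\gamma_k=\begin{cases}\Delta_k,&\text{if model }k\text{ is tame},\\ \Delta_k-m_k/r_k,&\text{otherwise, if it is }r_k\text{-smooth}.\end{cases}$$

A model is *orthogonal* to $\boldsymbol\mu$ if all its elements are.

*Theorem 1:* Suppose that

- (A) every $k\in\mathcal O$ is tame, or is $r_k$-smooth with $r_k\ge m_k/\Delta_k$;
- (B) every model orthogonal to $\boldsymbol\mu$ has $d_k<n-d^*$.

Then $\mathbb P\{\hat k=k^*\}\to1$ as $\tau^*\to0$, for every noise density. If $\mathbf z$ is standard normal, then

$$\mathbb P\{I(k)\le I(k^*)\}=O\big((\tau^*)^{\gamma_k/2}\big),\qquad k\in\mathcal O, \tag{9}$$

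and the same probability is $O(e^{-c/\tau^*})$ for each model that neither contains $\boldsymbol\mu$ nor is orthogonal to it.

*Proof:* Write $e_*=e_{k^*}$, and restrict $\mathbf y$ to $B(\boldsymbol\mu,\rho_0)$, where $\rho_0=\frac12\min\{1,\|\boldsymbol\mu\|\}$. The probability of leaving any fixed ball about $\boldsymbol\mu$ tends to zero, and is $O(e^{-c/\tau^*})$ for normal noise.

By (2), $\hat R_k^{1/2}$ is a 1-Lipschitz function of $\mathbf y$. It therefore lies between $\|\boldsymbol\mu\|/2$ and $2\|\boldsymbol\mu\|$ whenever $\boldsymbol\mu\in M_k$. Also, $\exp I(k)$ is a constant multiple of $e_k^{n-d_k}\hat R_k^{d_k/2}$.

We begin with overfitting. Fix $k\in\mathcal O$, write $d=d_k$ and $\Delta=\Delta_k$, and set

$$a=\frac{n-d^*}{n-d}=1+\frac{\Delta}{n-d}.$$

The bounds on $\hat R_k$ and $\hat R_{k^*}$ give

$$e_k<c\,e_*^a\ \Longrightarrow\ I(k)<I(k^*),\qquad\quad I(k)\le I(k^*)\ \Longrightarrow\ e_k\le Ce_*^a. \tag{10}$$

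Let $D=\{\mathbf y\in B(\boldsymbol\mu,\rho_0):I(k)\le I(k^*)\}$, and take $\mathbf y\in D\cap B(\boldsymbol\mu,\rho)$ with $\rho\le\rho_0$. Both $e_*$ and $e_k$ are at most $\rho$. A point of $M_k$ nearest to $\mathbf y$ therefore lies in $B(\boldsymbol\mu,2\rho)$, and by (10) it is within $C\rho^a$ of $\mathbf y$.

Take $\epsilon=\rho^{a-1}$ in the definition of $W(2\rho)$. It follows that $D\cap B(\boldsymbol\mu,\rho)$ is covered by at most $W(2\rho)\rho^{-(a-1)d}$ balls of radius $C\rho^a$. As $an-(a-1)d=n+\Delta$,

$$\operatorname{vol}\big(D\cap B(\boldsymbol\mu,\rho)\big)\le C\rho^{n+\Delta}W(2\rho). \tag{11}$$

By (A) and Lemma 2,

$$\rho^\Delta W(\rho)\to0\quad\text{as }\rho\to0. \tag{12}$$

For fixed $T$, (11) and (12) show that the volume of $\{\mathbf z:\|\mathbf z\|\le T,\ \boldsymbol\mu+\sigma\mathbf z\in D\}$ tends to zero. So does its probability, since $\mathbf z$ has a density. Letting $T\to\infty$ gives $\mathbb P\{\mathbf y\in D\}\to0$.

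Lemma 2 also bounds the left side of (11) by $C\rho^{n+\gamma_k}$, and this extends to all $\rho>0$ because $D$ is bounded. For normal noise, summing over the shells $j-1\le\|\mathbf z\|<j$ gives

$$\mathbb P\{\mathbf y\in D\}\le C\sum_{j\ge1}e^{-(j-1)^2/2}\,\sigma^{-n}(j\sigma)^{n+\gamma_k}\le C\sigma^{\gamma_k},$$

which proves (9).

We turn to underfitting, that is, to models with $\boldsymbol\mu\notin M_k$. Near $\boldsymbol\mu$ we have $e_k\ge c$, while

$$\exp I(k^*)\le C\|\mathbf y-\boldsymbol\mu\|^{n-d^*}. \tag{13}$$

If $M_k$ is not orthogonal to $\boldsymbol\mu$, then also $\hat R_k\ge c$ near $\boldsymbol\mu$. Hence $I(k)>I(k^*)$ throughout a fixed ball about $\boldsymbol\mu$, as required.

If $M_k$ is orthogonal to $\boldsymbol\mu$, fix a unit vector $\mathbf u\in M_k$. Then $\hat R_k\ge\sigma^2(\mathbf u'\mathbf z)^2$. Near $\boldsymbol\mu$, the event $I(k)\le I(k^*)$ thus implies

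$$|\mathbf u'\mathbf z|^{d_k}\le C\sigma^{n-d^*-d_k}\|\mathbf z\|^{n-d^*}.$$

The power of $\sigma$ is positive by (B), and $\mathbf u'\mathbf z\neq0$ almost surely, so this probability vanishes. A union bound over $k$ completes the proof. □

### A. Sharpness of the smoothness threshold

The next construction is in the spirit of the classical counterexamples to Sard's theorem [17], [15]. It makes the larger model pass near $\boldsymbol\mu$ in many parallel sheets at every scale.

*Theorem 2:* Let $p,m,d^*$ be positive integers with $d^*<d=p+m<n$, and put $\Delta=d-d^*$. Let $r>1$ and $0<\nu<m/r$. There exist a $d^*$-dimensional linear model $M_1$, a nonzero $\boldsymbol\mu\in M_1$, and an $r$-smooth model $M_2\supset M_1$ with $p$ linear and $m$ nonlinear parameters, such that for standard normal noise and any $c_1,c_2$:

1. if $\nu>\Delta$, then $\mathbb P\{\hat k=2\}\to1$ as $\tau^*\to0$;
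2. if $\nu<\Delta$, then $\mathbb P\{\hat k=2\}\ge c\,(\tau^*)^{(\Delta-\nu)/2}$ for all small $\tau^*$.

*Proof:* Write $\mathbb R^n=\mathbb R^p\times\mathbb R^m\times\mathbb R^{n-d}$, with standard basis $\mathbf u_1,\ldots,\mathbf u_n$. Take $\boldsymbol\mu=\mathbf u_1$ and $M_1=\operatorname{span}(\mathbf u_1,\ldots,\mathbf u_{d^*})$.

*The sheets.* Let $L_i=\lceil2^{i\nu/(n-d)}\rceil$. Divide $[-1,1]^{n-d}$ into $L_i^{n-d}$ equal cubes, and let $G_i$ be the set of their centres. To each pair $(i,\boldsymbol\xi)$ with $i\ge i_0$ and $\boldsymbol\xi\in G_i$, assign an $m$-dimensional cube of side $h_i=2^{-\lceil i/r\rceil}$.

The total volume of the assigned cubes is at most $C\sum_{i\ge i_0}2^{-i(m/r-\nu)}$, which is less than $2^{-m}$ for large $i_0$. We can therefore place them in $[0,\frac12]^m$, in order of decreasing size, as dyadic cubes with disjoint interiors. Indeed, at each step the unused part is a nonempty union of dyadic cubes of the current size.

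Choose a $C^\infty$ function $\phi$ with compact support in $(0,1)^m$ and equal to one on $[\frac14,\frac34]^m$. On the cube assigned to $(i,\boldsymbol\xi)$, with rescaled coordinate $\mathbf t\in[0,1]^m$, set

$$\mathbf f=2^{-i}\phi(\mathbf t)\,\big(\mathbf 0,\ 4\mathbf t-2\cdot\mathbf 1,\ \boldsymbol\xi\big).$$

Set $\mathbf f=\mathbf 0$ elsewhere.

The $j$th derivatives of a bump at level $i$ are $O(h_i^{r-j})$. The sum of the bumps thus converges in $C^\ell$, and their $\ell$th derivatives have uniformly bounded $(r-\ell)$-Hölder constants. Any two points meet the supports of at most two bumps, so $\mathbf f$ has Hölder smoothness $r$. Its range contains $2^{-i}(\{\mathbf 0\}\times[-1,1]^m\times G_i)$ for every $i\ge i_0$.

*The model.* If $d^*>p$, let $\mathbf w$ be a $C^\infty$ map into $\operatorname{span}(\mathbf u_{p+1},\ldots,\mathbf u_{d^*})$, with compact support in $(\frac12,1)^m$, whose range contains the ball of radius $\pi$ in that space. Such a map exists because $d^*-p<m$. Otherwise let $\mathbf w=\mathbf 0$. Define

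$$\mathbf x=\cos\|\mathbf w\|\,\mathbf u_1+\frac{\sin\|\mathbf w\|}{\|\mathbf w\|}\,\mathbf w+\mathbf f,\qquad \mathbf X_2=(\mathbf x,\mathbf u_2,\ldots,\mathbf u_p).$$

The first two terms of $\mathbf x$ are smooth functions of $\mathbf w$, and $\mathbf w$ and $\mathbf f$ have disjoint supports. Hence $\|\mathbf x\|\ge1$, and $\mathbf x$ is orthogonal to the other columns, so $M_2$ is $r$-smooth. The range of $\mathbf x$ includes $\mathbf u_1$ and, if $d^*>p$, every unit vector of $\operatorname{span}(\mathbf u_1,\mathbf u_{p+1},\ldots,\mathbf u_{d^*})$. Thus $M_2\supset M_1$.

*The error probability.* Split $\mathbf z=(\mathbf z^{(1)},\mathbf z^{(2)},\mathbf z^{(3)})$ according to the three factors. Fix $T$ and suppose $\|\mathbf z\|\le T$. For small $\sigma$, choose $i\ge i_0$ with $2T\sigma\le2^{-i}<4T\sigma$. Then

$$\lambda=(1+\sigma z_1)2^{-i}/\sigma\in[T,8T].$$

Take $\boldsymbol\beta$ to be the first $p$ coordinates of $\mathbf y$. Each sheet at level $i$ then contains a point matching the first $d$ coordinates of $\mathbf y$, so

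$$e_2\le\sigma\operatorname{dist}(\mathbf z^{(3)},\lambda G_i),\qquad\text{while}\qquad e_1\ge\sigma\|\mathbf z^{(3)}\|.$$

By (10), whose proof did not use (A), we have $\hat k=2$ whenever

$$\operatorname{dist}(\mathbf z^{(3)},\lambda G_i)<c\,\sigma^{\Delta/(n-d)}\|\mathbf z^{(3)}\|^a. \tag{14}$$

The grid $\lambda G_i$ fills $[-\lambda,\lambda]^{n-d}$ with spacing of exact order $\sigma^{\nu/(n-d)}$.

If $\nu>\Delta$, then (14) holds for all small $\sigma$ at every $\mathbf z$ with $\|\mathbf z\|\le T$ and $\mathbf z^{(3)}\ne\mathbf 0$. As $T$ is arbitrary, the first claim follows.

If $\nu<\Delta$, take $T=3$ and fix $(\mathbf z^{(1)},\mathbf z^{(2)})$ in the unit ball. At least $c\sigma^{-\nu}$ grid points have norm between $5/4$ and $7/4$. For small $\sigma$, the balls of radius $c\sigma^{\Delta/(n-d)}$ about them are disjoint, lie in $\{1\le\|\mathbf z^{(3)}\|\le2\}$, and satisfy (14). Their total volume is at least $c\sigma^{\Delta-\nu}$. Integrating the normal density proves the second claim. □

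If $r<m/\Delta$ we may take $\nu>\Delta$, so the threshold in (A) is exact in all dimensions. If $r\ge m/\Delta$, letting $\nu\uparrow m/r$ shows that the exponent in (9) cannot be increased. For example, suppose model $k$ has one amplitude and $k-1$ nonlinear parameters, and $k^*\ge2$. Then smoothness $k^*$ guarantees rejection of model $k^*+1$, and no lower smoothness does.

Below the threshold, failure is confined to exceptional signals.

*Theorem 3:* Let $M_2$ be $r$-smooth with $d=p+m$ parameters, and let $M_1$ be any model with $d^*=d-\Delta$ parameters. Suppose $\Delta\ge1$ and $1<r<m/\Delta$. Let $E$ be the set of nonzero $\boldsymbol\mu\in M_1\cap M_2$ at which $\mathbb P\{I(2)\le I(1)\}\not\to0$ for some noise density. Then $E$ has Hausdorff dimension at most

$$s=d^*-(r-1)\Delta<d^*.$$

*Proof:* Note that $s=d-r\Delta>0$. Let $\Lambda$ be the image of Lebesgue measure on $\Omega\times\mathbb R^p$ under $(\boldsymbol\omega,\mathbf b)\mapsto\mathbf U(\boldsymbol\omega)\mathbf b$. It is finite on bounded sets.

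If $\boldsymbol\omega\in Z_h$ and $\|\mathbf b-\mathbf U(\boldsymbol\omega)'\boldsymbol\mu\|\le h$, then $\mathbf U(\boldsymbol\omega)\mathbf b\in B(\boldsymbol\mu,2h)$. Hence $\Lambda(B(\boldsymbol\mu,2h))\ge ch^pV(h)$. With $h=C\rho^{1/r}$, (4) gives

$$\rho^\Delta W(\rho)\le Ch^{r\Delta-m}V(h)\le Ch^{-s}\Lambda(B(\boldsymbol\mu,2h)).$$

The overfitting argument for consistency needs only (12). Every point of $E$ therefore satisfies $\limsup_{h\to0}h^{-s}\Lambda(B(\boldsymbol\mu,h))>0$.

By the density theorem [18, Theorem 6.9], a set $A$ on which this upper limit exceeds $t>0$ has $s$-dimensional Hausdorff measure at most $C\Lambda(A)/t$. So $E$ is contained in a countable union of sets of finite $s$-dimensional measure. □

### B. Exact rates for tame models

For tame models, (9) has a matching lower bound if the larger model contains a full-dimensional patch at the scale of the noise.

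*Theorem 4:* Let $\mathbf z$ be standard normal, let $M_{k^*}$ be tame, and let $k\in\mathcal O$. Suppose there are a cube $Q\subset\mathbb R^{d_k}$, a constant $L\ge1$ and, for all small $\sigma$, maps $F_\sigma:Q\to B(\mathbf 0,L)$ with

$$\boldsymbol\mu+\sigma F_\sigma(Q)\subset M_k,\qquad \|F_\sigma(\mathbf s)-F_\sigma(\mathbf t)\|\ge\|\mathbf s-\mathbf t\|/L. \tag{15}$$

Then $\mathbb P\{\hat k\ne k^*\}\ge c\,(\tau^*)^{\Delta_k/2}$ for all small $\tau^*$.

*Proof:* Use $d$, $\Delta$ and $a$ as in (10). Let $0<\epsilon\le\eta\le1$ and $H=(M_{k^*}-\boldsymbol\mu)/\sigma$. The image under $F_\sigma$ of a grid of spacing $\epsilon$ in $Q$ has at least $c\epsilon^{-d}$ points. These are $\epsilon/L$-separated, and a ball of radius $3\eta$ contains at most $C(\eta/\epsilon)^d$ of them.

By Lemma 1, $H\cap B(\mathbf 0,L+2)$ is covered by $C\eta^{-d^*}$ balls of radius $\eta$. So at most $C\eta^\Delta\epsilon^{-d}$ of the points lie within $2\eta$ of $H$. Fix $\eta$ so small that this is at most half of them.

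The balls of radius $\epsilon/(3L)$ about the remaining points are disjoint and lie in $B(\mathbf 0,L+1)$. For $\mathbf z$ in these balls, $e_*\ge\sigma\eta$ and $e_k\le\sigma\epsilon$. Take $\epsilon$ to be a small constant multiple of $\sigma^{a-1}$. Then (10) gives $I(k)<I(k^*)$ on a set of probability at least $c\epsilon^{n-d}\ge c\sigma^\Delta$. □

*Corollary 1:* Let $M_k$ be the closure of the set of signals

$$\sum_{j=1}^k(\alpha_j\cos\omega_jt+\beta_j\sin\omega_jt),\qquad t=1,\ldots,n,$$

with unrestricted amplitudes and frequencies, and let $d_k=3k$ and $3q<n$. Suppose $\boldsymbol\mu$ has $k^*<q$ nonzero components with distinct frequencies in $(0,\pi)$, and $n\ge4k^*+4$. Then $\hat k$ is consistent for every noise density. For standard normal noise and small $\tau^*$,

$$c\,(\tau^*)^{3/2}\le\mathbb P\{\hat k\ne k^*\}\le C\,(\tau^*)^{3/2}.$$

*Proof:* The signal is polynomial in $\alpha_j,\beta_j,\cos\omega_j,\sin\omega_j$, so $M_k$ is semialgebraic of dimension at most $3k$. Every model contains each individual component of $\boldsymbol\mu$, so none is orthogonal to $\boldsymbol\mu$.

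The Hankel matrix $(x_{i+j-1})_{i,j\le2k^*}$ has rank at most $2k$ for $\mathbf x\in M_k$. At $\boldsymbol\mu$ it is nonsingular, by its Vandermonde factorisation with the distinct nodes $e^{\pm\mathrm i\omega_j}$. Thus $k^*$ is the true model, and Theorem 1 gives consistency and the upper bound.

Write $\mathbf s_k(\cdot)$ for the parametrisation of model $k$, with $\boldsymbol\mu=\mathbf s_{k^*}(\boldsymbol\theta^*)$. For model $k^*+1$, take

$$F_\sigma(\boldsymbol\theta,\boldsymbol\varphi)=\frac{\mathbf s_{k^*}(\boldsymbol\theta^*+\sigma\boldsymbol\theta)-\boldsymbol\mu}{\sigma}+\mathbf s_1(\boldsymbol\varphi).$$

As $\sigma\to0$, this converges in $C^1$ on compact sets to $\nabla\mathbf s_{k^*}(\boldsymbol\theta^*)\boldsymbol\theta+\mathbf s_1(\boldsymbol\varphi)$.

Choose $\boldsymbol\varphi_0$ with nonzero amplitude and a new frequency in $(0,\pi)$. Over the $k^*+1$ frequencies, the $4k^*+4$ sequences $e^{\pm\mathrm i\omega_jt}$ and $te^{\pm\mathrm i\omega_jt}$ are linearly independent, by the confluent Vandermonde determinant. The limit map therefore has an injective derivative $\mathbf J$ at $(\mathbf 0,\boldsymbol\varphi_0)$.

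On a small cube about this point, and for small $\sigma$, the norm of $\nabla F_\sigma-\mathbf J$ is at most half the least singular value of $\mathbf J$. This gives (15), and Theorem 4 gives the lower bound. □

We now return to the setting of [3], where condition (B) cannot be weakened.

*Corollary 2:* Let $(\mathbf x_1,\ldots,\mathbf x_q)$ have rank $q<n$. Let $M_k$ be the column space of $\mathbf X_k=(\mathbf x_1,\ldots,\mathbf x_k)$, with $d_k=k$, and let the noise be standard normal. Then $\hat k$ is consistent if and only if

$$\mathbf X_k'\boldsymbol\mu\ne\mathbf 0\quad\text{for every }k\text{ with }n-k^*\le k<k^*. \tag{16}$$

If $\mathbf x_1'\boldsymbol\mu\ne0$ and $k^*<q$, the error probability has exact order $(\tau^*)^{1/2}$.

*Proof:* Linear models are tame, and (16) is (B). Sufficiency and the rate follow from Theorems 1 and 4, with $F_\sigma$ a fixed linear isometry into $M_{k^*+1}$.

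Suppose (16) fails at $k$, and let $\mathbf P_j$ be the projection onto $M_j$. Then $\hat R_k=\sigma^2\|\mathbf P_k\mathbf z\|^2$, and for $\mathbf y$ near $\boldsymbol\mu$,

$$e^{I(k)-I(k^*)}\le C\sigma^{k+k^*-n}\frac{\|\mathbf P_k\mathbf z\|^k}{\|\mathbf z-\mathbf P_{k^*}\mathbf z\|^{n-k^*}}. \tag{17}$$

The power of $\sigma$ is nonnegative, and the numerator and denominator involve orthogonal components of $\mathbf z$. For all small $\sigma$, the right side is thus below one on a fixed, nonempty, bounded open set of $\mathbf z$. The error probability is therefore bounded away from zero. □

Theorem 1 of [3] is stated without (16); its proof treats the limit of $\hat R_k$ as nonzero. For a counterexample, take $n=4$, $q=k^*=3$, orthonormal covariates and $\boldsymbol\mu=\mathbf x_3$. Then (17) with $k=2$ shows that $\mathbb P\{\hat k=k^*\}\to0$. Condition (16) holds automatically when $n\ge2k^*$.

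### C. Consistency of g-MDL for nonlinear models

The g-MDL criterion of Hansen and Yu [19] uses the statistic

$$\hat F_k=\frac{(n-d_k)\hat R_k}{nd_k\hat\tau_k}.$$

When $\hat F_k>1$, model $k$ receives the score

$$\left(\frac{n-d_k}{2}\right)\log\frac{n\hat\tau_k}{n-d_k}+\frac{d_k}{2}\log\frac{\hat R_k}{d_k}+\log n,$$

which is an instance of (3). Otherwise it receives the score of the null model $k=0$, namely $\frac n2\log(\mathbf y'\mathbf y/n)+\frac12\log n$. This safeguard makes (B) unnecessary. In particular, [3, Theorem 2] is valid as stated, and is a special case of the following result.

*Theorem 5:* Under (A) alone, any minimiser $\hat k\in\{0,\ldots,q\}$ of g-MDL is consistent as $\tau^*\to0$, for every noise density. For standard normal noise,

$$\mathbb P\{\hat k\ne k^*\}=O\Big(e^{-c/\tau^*}+\sum_{k\in\mathcal O}(\tau^*)^{\gamma_k/2}\Big).$$

The conclusions of Theorem 2 also hold for g-MDL.

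*Proof:* As $\mathbf y\to\boldsymbol\mu$, the null score stays bounded, while $I(k^*)\to-\infty$ by (13). Moreover, $\hat F_k\to\infty$ for models containing $\boldsymbol\mu$, and $\hat F_k\to0$ for models orthogonal to it.

On a small ball about $\boldsymbol\mu$, the models containing $\boldsymbol\mu$ are therefore scored by (3), and the orthogonal models receive the null score. For every other model, both possible scores are bounded below, by the underfitting argument in Theorem 1.

After shrinking the ball, an error inside it requires $I(k)\le I(k^*)$ for some $k\in\mathcal O$. The bounds on these events in Theorem 1 used only (A). Finally, both models in Theorem 2 contain $\boldsymbol\mu$, so g-MDL and (3) make the same selection near $\boldsymbol\mu$. □
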